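\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{Free Convolution in Discrete-Time Priority Queues}}

\medskip

{\Large\textbf{with Geometrically Distributed Idle Periods}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract}

\noindent
We ask what the lower classes of a stable discrete-time priority queue
can see of the higher classes. The arrival streams are independent, have
geometric idle periods, and bring work in every active slot. The lower
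classes see only the normalized power spectrum of the slots left to
them. We show that this spectrum is the free multiplicative convolution,
in Voiculescu's sense, of the spectra of the individual streams. For an
alternating renewal stream with one unit of work per active slot, the
rule holds with every memoryless companion only if the idle periods are
geometric. We then determine two limits on what the spectrum reveals.
Every family of $N$ identical streams can be imitated exactly by $M$
identical streams if and only if $M=N$ or $M\le N/2$. Also, a
sufficiently sparse correlated stream can be completed by an independent
stream to an exact imitation of Poisson arrivals with unit service
times, provided that its bursts have a light enough tail. We find the
critical decay rate, for this and more general memoryless inputs.

\bigskip

\noindent\textbf{Keywords}

\noindent
discrete-time queue, priority, on--off streams, busy cycle, power
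spectrum, free multiplicative convolution, identifiability

\section{Introduction}

Queues with correlated arrivals rarely have explicit solutions. One
exception is a queue fed by independent on--off streams whose idle
periods are memoryless and whose active periods keep the server busy.
Its mean delay in discrete time was studied in \cite{Vite86,Neut90}, and
the busy period of its fluid version in
\cite{Rubi73,Cohe74,Kasp75,Boxm97}. Takine \cite{Taki26} recently found
the mean waiting times under preemptive-resume and nonpreemptive
priority. In his formulae, the classes above a given class enter only
through the first two moments of their joint busy cycle.

This raises a question about the whole distribution. What do the lower
classes see of the higher ones, and how do the separate streams combine
to produce it? In particular, can a lower class tell how many streams
lie above it, or whether they are correlated in time?

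The lower classes see the slots that the higher classes leave empty. The
law of these slots is encoded by their normalized power spectrum, a
probability measure $\mu$ on the unit circle. Let $\mu_k$ be the
spectrum when stream $k$ is served alone. If each stream has its own
server, the slots in which all queues are empty have as spectrum the
ordinary convolution of the $\mu_k$. We show that if the streams share
one server, then
\[
\mu=\mu_1\boxtimes\mu_2\boxtimes\cdots\boxtimes\mu_K
\]
(Theorem~\ref{th:free}). Here $\boxtimes$ is the free multiplicative
convolution \cite{Voic87}, which describes the eigenvalues of a product
of large, independently rotated unitary matrices. For on--off streams
with one unit of work per active slot, this gives the output spectrum of
a multiplexer exactly in terms of its input spectra. We prove three
further results.

\begin{itemize}
\item[(i)] Among alternating renewal streams with one unit of work per
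active slot, the validity of this rule with all memoryless companions
characterizes geometric idle periods (Theorem~\ref{th:converse}).
\item[(ii)] Every stable family of $N$ identical streams has the same
spectrum as some family of $M$ identical streams if and only if $M=N$ or
$M\le N/2$ (Theorem~\ref{th:count}). Thus five streams can always pass
for two, but not always for three.
\item[(iii)] A sufficiently sparse stream can be completed to an exact
imitation of Poisson arrivals of rate $\rho<1$ with unit service times
if the generating function of the work in its active period has radius
of convergence greater than $1/\rho$. It cannot if the radius is less
than $1/\rho$. Theorem~\ref{th:hide} proves this for a class of
light-tailed memoryless inputs. It settles the critical case for
phase-type active periods with one unit of work per slot.
\end{itemize}

The starting point is a product formula for the busy cycle, which is not
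new. For finite-state streams it is the relation
$f_0(z)=z\delta(f_0(z))$ used in Section~3.2 of \cite{Taki26}, and
corresponding equations for fluid queues appear in
\cite{Rubi73,Kasp75,Boxm97}. Theorem~\ref{th:free} follows quickly once
this formula is compared with Voiculescu's, but we know of no earlier
work that makes the comparison. Free convolution is familiar from random
walks on free products \cite{Woes00}, where freeness is built into the
state space. Input power spectra were used in queueing analysis in
\cite{LiHw93}.

Results (ii) and (iii) have counterparts for general measures.
Fractional free powers are constructed in \cite{Beli05}, and the
classical decomposition theorems of Cram\'er and Raikov fail for free
convolutions \cite{Berc95,Chis05}. Those results do not say whether a
factor is the spectrum of an arrival stream. That requires infinitely
many further inequalities, and the thresholds in (ii) and (iii) come
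from them. Result (iii) also differs from covert queueing
\cite{Sahi26}, where extra jobs are added to a given background and the
busy periods need only be statistically close. Here the background is
chosen, and the laws agree exactly.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:free} proves
the convolution rule and its converse. Sections~\ref{sec:count} and
\ref{sec:hide} prove (ii) and (iii), and Section~\ref{sec:special}
treats two-state streams.

We write $[y^n]g$ for the $n$th Taylor coefficient of $g$ at zero, pgf
for probability generating function, and $\T$ for the unit circle. We
use two standard facts \cite{Flaj09}. By Lagrange inversion, if $g$ is
analytic at zero, $g(0)\ne0$ and $f=zg(f)$, then
$[z^n]f=n^{-1}[y^{n-1}]g^n$. By Pringsheim's theorem, if a function is
analytic on $[0,b)$ and has nonnegative Taylor coefficients at zero,
then its Taylor series converges to it on $[0,b)$.

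\section{Model}\label{sec:model}

Let $\K=\{1,\ldots,K\}$. Stream $k\in\K$ brings $B_{k,n}$ units of class
$k$ work in slot $n$. It is idle if $B_{k,n}=0$ and active if
$B_{k,n}\ge1$.

\begin{assumption}\label{as:stream}
The streams are independent. After an idle slot, stream $k$ stays idle
with probability $p_k\in[0,1)$ and otherwise begins an active period,
independently of the past. Its active periods, including their work
patterns, are i.i.d.\ and independent of its idle periods, and each is
followed by an idle slot.
\end{assumption}

Let $C_k$ and $V_k$ be the length and the total work of an active
period, so that $V_k\ge C_k$.

\begin{assumption}\label{as:stable}
$\E[V_k]<\infty$ for all $k$, and $\rho=\sum_k\rho_k<1$, where
\[
\rho_k=\frac{(1-p_k)\E[V_k]}{1+(1-p_k)\E[C_k]}.
\]
\end{assumption}

A \emph{family} is a finite collection of streams satisfying both
assumptions. This includes the model of \cite{Taki26}, in which active
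periods are generated by finite Markov chains. A stream is
\emph{simple} if $B_{k,n}\le1$ for all $n$, and \emph{memoryless} if the
$B_{k,n}$ are i.i.d. Unless steady state is specified, the system is
empty and all streams are idle in slot $0$.

Put $B_n=\sum_kB_{k,n}$. The unfinished work satisfies
$X_n=\max(X_{n-1}-1,0)+B_n$. Let $0=\tau(0)<\tau(1)<\cdots$ be the
\emph{empty slots}, those with $X_n=0$, and let
$I(n)=n-B_1-\cdots-B_n$. Since $X_n+I(n)$ counts the empty slots before
$n$,
\begin{equation}
\tau(m)=\min\{n\ge0:\ I(n)=m\}.
\label{eq:ladder}
\end{equation}
All streams are idle in an empty slot, so the gaps between empty slots
are i.i.d.\ copies of the busy cycle $F=\tau(1)$. From
$I(n)/n\to1-\rho$ we get $\E[F]=1/(1-\rho)$. Define
\[
f(z)=\E[z^F]=z\phi(z),\qquad u(n)=\Pr(X_n=0).
\]
The renewal equation reads
\begin{equation}
\sum_{n\ge0}u(n)z^n=\frac1{1-f(z)}.
\label{eq:renewal}
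\end{equation}
In steady state, slots $0$ and $n$ are both empty with probability
$(1-\rho)u(|n|)$. By Herglotz's theorem, there is a unique probability
measure $\mu$ on $\T$ such that
\[
\int_\T\zeta^n\,\mu(d\zeta)=u(|n|),\qquad n\in\mathbb{Z}.
\]
We call $\mu$ the \emph{idle spectrum} of the family. Two families are
\emph{equivalent} if they have the same idle spectrum, that is, the same
$f$.

A subscript $k$, as in $\tau_k$, $f_k$, $\phi_k$ and $\mu_k$, refers to
the queue fed by stream $k$ alone. For a simple stream, the empty slots
are the idle slots of the stream itself, and
$\phi_k(z)=p_k+(1-p_k)\E[z^{C_k}]$. Hence every law on $\{1,2,\ldots\}$
with mean in $(1,\infty)$ is the busy cycle law of a simple stream.

Smaller class indices have higher priority, and each class is served in
order of arrival. The next lemma shows that the idle spectrum is exactly
what the lower classes see.

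\begin{lemma}\label{le:see}
Under preemptive-resume or nonpreemptive priority, replacing classes
$1,\ldots,k$ by an equivalent family does not change the joint law of
the waiting times of all lower-class customers. Conversely, inequivalent
families give different waiting time laws to a lone lower-class customer
who arrives in slot $1$.
\end{lemma}

\begin{proof}
Let $\tau$, $I$ and $F$ refer to classes $1,\ldots,k$. Under
preemptive-resume priority, the slots available to the lower classes are
the $\tau(m)$.

Under nonpreemptive priority, call a slot a decision slot if the server
is free at its start and no higher-class customer is present. Slot
$\tau(0)$ is one. Suppose that in the decision slot $\tau(m)$ the server
starts a lower-class service of length $h$, or idles, in which case put
$h=1$. From slot $\tau(m)+h$ until the next decision slot, the
higher-class work in slot $n$ is $m+h-I(n)$. By (\ref{eq:ladder}), the
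next decision slot is $\tau(m+h)$.

In both cases the lower-class schedule is a function of $\tau$ and the
lower-class input, which are independent. For the converse, the lone
customer waits $F-1$ slots.
\end{proof}

\section{Busy cycles and free convolution}\label{sec:free}

We first derive the busy cycle equations for general active periods. We
then identify the idle spectrum and show that geometric idle periods are
needed.

\subsection{The busy cycle of a family}

\begin{lemma}\label{le:branch}
There are pgfs $\omega_1,\ldots,\omega_K$ with $\omega_k(0)=0$ such that
\begin{equation}
f(z)=f_k(\omega_k(z))\quad(k\in\K),\qquad
\prod_{k\in\K}\omega_k(z)=zf(z)^{K-1}.
\label{eq:subord}
\end{equation}
These identities hold at every $z\ge0$ with $f(z)<\infty$.
\end{lemma}

\begin{proof}
Let $\xi_{k,j}=\tau_k(j)-\tau_k(j-1)-1$. These variables are
independent, and $\xi_{k,j}$ has pgf $\phi_k$. The sum
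$S_k(j)=\xi_{k,1}+\cdots+\xi_{k,j}$ is the work brought by stream $k$ up
to slot $\tau_k(j)=j+S_k(j)$. Consider the system
\begin{equation}
j_k=1+\sum_{i\ne k}S_i(j_i),\qquad k\in\K,
\label{eq:system}
\end{equation}
and put $n(j)=1+\sum_iS_i(j_i)$. If $j$ is a solution, then
$n(j)=\tau_k(j_k)$ for every $k$. Hence $I(n(j))=1$, and $n(j)\ge F$. On
the other hand, each single-stream queue is empty in slot $F$, so
$F=\tau_k(j_k^*)$ for some $j_k^*$. The relation $I(F)=1$ shows that
$j^*$ is a solution with $n(j^*)=F$.

Now start with one individual of each type $k\in\K$, and process
individuals in order of birth. Give the $j$th individual of type $i$ the
weight $\xi_{i,j}$, and $\xi_{i,j}$ children of every type other than
$i$. Each step uses a fresh variable, so this is a multitype
Galton--Watson forest. By induction on the steps, the number of
individuals of type $k$ never exceeds $j_k^*$. The forest is therefore
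finite, and its type counts form a solution $j\le j^*$ of
(\ref{eq:system}). Thus $n(j)=F$, so the total weight is $F-1$.

Let $\psi_k$ be the pgf of the total weight of the tree with root of
type $k$. Then
\begin{equation}
\psi_k=\phi_k\Big(z\prod_{i\ne k}\psi_i\Big),\qquad
f=z\prod_{i\in\K}\psi_i .
\label{eq:psi}
\end{equation}
Setting $\omega_k=z\prod_{i\ne k}\psi_i$ gives (\ref{eq:subord}). The
last assertion holds because all the series have nonnegative
coefficients.
\end{proof}

Suppose that $\Pr(F=1)=\prod_kp_k>0$. Define
\[
\delta(y)=\frac{y}{f^{-1}(y)},\qquad
\kappa(y)=\frac{y\delta'(y)}{\delta(y)},
\]
near zero and on the range of $f$ over the positive axis. The function
$\delta$ is analytic and positive on $[0,1)$, and it determines $f$
through $f=z\delta(f)$. Moreover,
\begin{equation}
\delta(0)=\Pr(F=1),\qquad\delta(1)=1,\qquad\kappa(1-)=\rho,\qquad
\kappa\text{ is nondecreasing}.
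\label{eq:kappa}
\end{equation}
The last property holds because $\log f(e^x)$ is convex and increasing,
so its inverse is concave. Putting $y=f(z)$ in (\ref{eq:subord}) gives
$\delta_k(y)=y/\omega_k(z)$, and hence the product formula
\begin{equation}
\delta(y)=\prod_{k\in\K}\delta_k(y).
\label{eq:product}
\end{equation}
For the streams of \cite{Taki26}, our $\delta_k(y)$ is the
Perron--Frobenius eigenvalue written there as $\delta_k(H_k(y))$.

A memoryless stream whose work per slot has pgf $a$ satisfies $f=za(f)$,
so its $\delta$ is $a$. For a general stream, an active period that
starts in slot $1$ leaves work $V_k-C_k$ in the idle slot $C_k+1$.
Therefore
\begin{align}
f_k(z)&=p_kz+(1-p_k)\E\big[z^{C_k+1}f_k(z)^{V_k-C_k}\big],
\label{eq:single-f}\\
\delta_k(y)&=p_k+(1-p_k)\E\big[y^{V_k}\delta_k(y)^{-C_k}\big].
\label{eq:single-delta}
\end{align}

\subsection{The idle spectrum}

For probability measures $\nu_1,\ldots,\nu_K$ on $\T$, the convolution
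$\nu_1\boxtimes\cdots\boxtimes\nu_K$ is the law of $Z_1\cdots Z_K$,
where the $Z_k$ are freely independent unitaries with laws $\nu_k$. Its
moments are polynomials in the moments of the $\nu_k$, and its first
moment is the product of their first moments. For $\nu$ with nonzero
first moment, define $\eta_\nu$ and $\Sigma_\nu$ near zero by
\[
\frac1{1-\eta_\nu(z)}=\int_\T\frac{\nu(d\zeta)}{1-z\zeta},\qquad
\Sigma_\nu(y)=\frac{\eta_\nu^{-1}(y)}{y}.
\]
Then $\Sigma_\nu$ determines $\nu$, and Voiculescu's theorem states that
$\Sigma_{\nu_1\boxtimes\nu_2}=\Sigma_{\nu_1}\Sigma_{\nu_2}$
(\cite{Voic87}; see also (2.16) in \cite{Chis05}).

\begin{theorem}\label{th:free}
Under Assumptions~\ref{as:stream} and \ref{as:stable},
\[
\mu=\mu_1\boxtimes\mu_2\boxtimes\cdots\boxtimes\mu_K .
\]
In particular, under either priority discipline, classes $1,\ldots,k$
affect the lower classes only through
$\mu_1\boxtimes\cdots\boxtimes\mu_k$.
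\end{theorem}

\begin{remark}
Equations (\ref{eq:subord}) are the subordination equations of free
probability (\cite{Bian98}; Corollary~2.8 in \cite{Chis05}). For idle
spectra, the subordination functions are therefore pgfs.
\end{remark}

\begin{proof}
By (\ref{eq:renewal}), $\eta_\mu=f$ and $\eta_{\mu_k}=f_k$. If all
$p_k>0$, then $\Sigma_\mu=1/\delta$ and $\Sigma_{\mu_k}=1/\delta_k$, and
the identity follows from (\ref{eq:product}).

In general, (\ref{eq:psi}) determines the coefficients of the $\psi_k$
recursively, so each $u(n)$ is a polynomial in finitely many
coefficients of the $\phi_k$. So is each moment of
$\mu_1\boxtimes\cdots\boxtimes\mu_K$. Replace stream $k$ by the simple
stream with $\eps+(1-\eps)\phi_k$ in place of $\phi_k$. This lowers the
load and makes $p_k$ positive. Letting $\eps\to0$ proves the identity.
The second assertion follows from Lemma~\ref{le:see}.
\end{proof}

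The operator description gives a continuity estimate whose constant
depends neither on the load nor on $K$. The argument is taken from
\cite{Bian01}. Let $d_2$ be the quadratic Wasserstein distance on $\T$
for the chordal metric.

\begin{corollary}
Any two families of $K$ streams satisfy
$d_2(\mu,\mu')\le\sum_kd_2(\mu_k,\mu_k')$.
\end{corollary}

\begin{proof}
Let $(Z_k,Z_k')$ be an optimal coupling of $\mu_k$ and $\mu_k'$, and
make the $K$ pairs freely independent in a tracial free product. By
Theorem~\ref{th:free}, $Z=Z_1\cdots Z_K$ and $Z'=Z_1'\cdots Z_K'$ have
laws $\mu$ and $\mu'$. Telescoping gives
$\|Z-Z'\|_2\le\sum_k\|Z_k-Z_k'\|_2$. Left multiplication by $Z$ and
right multiplication by $Z'$ are commuting unitaries on the $L^2$ space
of the trace. Their joint spectral measure at the vector $1$ is a
coupling of $\mu$ and $\mu'$ with cost $\|Z-Z'\|_2^2$.
\end{proof}

\subsection{Necessity of geometric idle periods}

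The idle spectrum can be defined for any stable stationary ergodic
input, as the measure with moments $\Pr(X_n=0\mid X_0=0)$ in steady
state. The convolution rule can thus be tested without
Assumption~\ref{as:stream}.

\begin{theorem}\label{th:converse}
Let stream $1$ be a stationary simple stream whose idle and active
periods form an alternating renewal process, with independent lengths of
finite mean. Let stream $2$ be an independent memoryless stream with pgf
$1-\eps+\eps y^L$. Then $\mu=\mu_1\boxtimes\mu_2$ for all $L\ge1$ and
$\eps>0$ with $\rho_1+\eps L<1$ if and only if the idle periods of
stream $1$ are geometric.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:free}. For necessity, let
$\Pr^0$ and $\E^0$ be conditional on $B_{1,0}=0$. Let
$\cdots<\ell_{-1}<\ell_0=0<\ell_1<\cdots$ be the idle slots of stream
$1$. Under $\Pr^0$, the gaps $G_i=\ell_i-\ell_{i-1}$ form a stationary
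sequence with mean $1/(1-\rho_1)$. Put $\beta_i=\one(G_i>1)$.

Equality of the first moments of $\mu$ and $\mu_1\boxtimes\mu_2$ means
that
\[
(1-\eps)\,{\Pr}^0(\beta_1=0\mid X_0=0)=(1-\eps)\,{\Pr}^0(\beta_1=0).
\]
So $\beta_1$ is independent of the event $\{X_0>0\}$ under $\Pr^0$. Let
$T=G_0+G_{-1}+\cdots+G_{-L+1}$. Since $\Pr(X_0=0)=1-\rho_1-\eps L$,
\[
{\Pr}^0(X_0>0)=\frac{\eps L}{1-\rho_1}=\eps\,\E^0[T].
\]

Suppose that stream $2$ brings its $L$ units in one of the $T$ slots
$\ell_{-L}+1,\ldots,0$. From that slot through slot $-1$, stream $1$ is
idle at most $L-1$ times, so $X_0>0$. Hence, for $A=\{\beta_1=0\}$ and
for $A=\{\beta_1=1\}$,
\[
\eps\,\E^0[T]\,{\Pr}^0(A)={\Pr}^0(X_0>0,\,A)
\ge\E^0\big[(1-(1-\eps)^T)\one(A)\big].
\]
Dividing by $\eps$ and letting $\eps\to0$ gives
$\E^0[T]\Pr^0(A)\ge\E^0[T\one(A)]$. The two inequalities add up to an
equality, so both are equalities.

Thus $T$ and $\beta_1$ are uncorrelated for every $L$, and so are
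$G_{-i}$ and $\beta_1$ for every $i\ge0$. Given the sequence $\beta$,
the mean of $G_{-i}$ is $1+\E[C_1]\beta_{-i}$. It follows that
\[
{\Pr}^0(\beta_1=1\mid\beta_{-i}=1)=q\quad(i\ge0),\qquad
q={\Pr}^0(\beta_1=1)>0.
\]
The distances between successive ones in $\beta$ are the idle period
lengths. Their renewal sequence is therefore $1,q,q,\ldots$, and their
pgf is $qz/(1-(1-q)z)$.
\end{proof}

\section{The number of streams}\label{sec:count}

We now ask whether the lower classes can count identical streams. By
(\ref{eq:product}), we must decide when a fractional power of $\delta$
comes from a stream. The following criterion is used here and in the
next section.

\begin{lemma}\label{le:real}
Let $g$ be analytic and positive on $[0,1)$, with $g(0)<1$ and
$g(1-)=1$. Suppose that the derivative of $h(y)=y/g(y)$ is positive on
$[0,1)$ and has a positive limit at $1$. Then $g$ is the function
$\delta$ of some stream if and only if
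\begin{equation}
[y^{n-1}]g(y)^n\ge0,\qquad n=1,2,\ldots.
\label{eq:positive}
\end{equation}
The stream can be taken to be simple, and its load is $g'(1-)$.
\end{lemma}

\begin{proof}
The inverse $f$ of $h$ is analytic on $[0,1)$, and
$[z^n]f=n^{-1}[y^{n-1}]g^n$. This proves necessity. If
(\ref{eq:positive}) holds, Pringsheim's theorem and $f(1-)=1$ show that
$f$ is a pgf. Its mean $1/h'(1-)$ is finite and $f'(0)<1$, so it is the
busy cycle pgf of a simple stream. The load is given by
(\ref{eq:kappa}).
\end{proof}

\begin{theorem}\label{th:count}
Let $M$ and $N$ be positive integers. Every family of $N$ identically
distributed streams is equivalent to a family of $M$ identically
distributed streams if and only if
\[
M=N\qquad\text{or}\qquad M\le N/2 .
\]
In all other cases there is a counterexample, at every load
$\rho\in(0,1)$, consisting of simple two-state Markov streams.
\end{theorem}

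\begin{remark}
The $M$ streams need not have phase-type active periods. As measures,
the free powers of $\mu_1$ exist for all exponents $t\ge2$, and for all
$t\ge1$ if $f_1$ has no zero in the punctured unit disk
\cite{Beli05,Chis05}. Our counterexample for $1<N/M<2$ has no such zero.
Its free power exists, but is not an idle spectrum.
\end{remark}

\begin{proof}
The case $M=N$ is trivial. Put $t=N/M$, and let $p$, $\phi$, $\delta$
and $\kappa$ refer to one of the $N$ streams. If $N\ge2$, then $p>0$,
because a stream with $p=0$ has load at least $1/2$. The counterexamples
below also have $p>0$.

By (\ref{eq:product}), the $M$ streams exist if and only if $g=\delta^t$
comes from a stream. Its load is then $\rho/M$, so the new family is
stable. By (\ref{eq:kappa}),
\[
\frac{yh'(y)}{h(y)}=1-t\kappa(y)\ge1-\frac\rho M>0,
\]
so Lemma~\ref{le:real} applies. It remains to examine
(\ref{eq:positive}).

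Let $t\ge1$ and $\alpha=(t-1)n+1$. Substitute $y=w\phi(w)$, so that
$\delta(y)=\phi(w)$, in the residue of $\delta(y)^{tn}y^{-n}$ at zero.
This gives
\begin{align*}
[y^{n-1}]\delta^{tn}
&=[w^{n-1}]\,\phi^{\alpha-1}(\phi+w\phi')
=\Big(1+\frac{n-1}{\alpha}\Big)[w^{n-1}]\phi^\alpha\\
&=\frac{tn}{\alpha}\sum_{j=0}^{n-1}\binom{\alpha}{j}p^{\alpha-j}\,
[w^{n-1}](\phi-p)^j .
\end{align*}
If $t\ge2$, then $\alpha\ge n+1$ and every term is nonnegative. This
proves sufficiency.

If $1<t<2$, take simple streams whose active periods last one slot, so
that $\phi(w)=p+(1-p)w$. Only the term $j=n-1$ survives, and its sign is
that of
\[
\alpha(\alpha-1)\cdots(\alpha-n+2).
\]
Since $0<2-t<1$, there is an $n$ with $0<(2-t)n-3<1$. For this $n$, the
last factor lies in $(-1,0)$ and the others are positive. Hence
(\ref{eq:positive}) fails.

If $t<1$, take Bernoulli streams, with $\delta(y)=p+(1-p)y$. Then
$[y^{n-1}]\delta^{tn}$ has the sign of $\binom{tn}{n-1}$. There is an
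$n$ with $0<(1-t)n-2<1$, and for this $n$ exactly one factor of the
binomial coefficient is negative. In both examples, $p$ can be chosen to
give any total load in $(0,1)$.
\end{proof}

\begin{corollary}
For a given family, let $\mathcal D$ be the set of $N$ such that it is
equivalent to $N$ identically distributed streams. If the family is
equivalent to a memoryless stream with compound Poisson work per slot,
then $\mathcal D$ contains all positive integers. Otherwise $\mathcal D$
is finite and contains every positive integer up to half its maximum.
\end{corollary}

\begin{proof}
The first claim holds because all roots $a^{1/N}$ of a compound Poisson
pgf are pgfs. Suppose that $\mathcal D$ is infinite. Then $\delta(0)>0$.
For $N\in\mathcal D$, let $f_{(N)}(w)=w\phi_{(N)}(w)$ belong to one of
the $N$ streams, so that
\[
\phi_{(N)}(w)=\exp\big(N^{-1}\log\delta(f_{(N)}(w))\big).
\]
Since $f_{(N)}'(0)=\delta(0)^{1/N}\to1$, the pgfs $f_{(N)}(w)$ converge
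coefficientwise to $w$. Hence $N(\phi_{(N)}-1)\to\log\delta$
coefficientwise, and $\nu_j=[y^j]\log\delta\ge0$ for $j\ge1$.
Pringsheim's theorem and $\delta(1-)=1$ give
$\delta(y)=\exp\sum_j\nu_j(y^j-1)$, a compound Poisson pgf. The
remaining claim follows from Theorem~\ref{th:count}.
\end{proof}

\section{Streams hidden in memoryless traffic}\label{sec:hide}

Suppose that the lower classes see exactly what a memoryless stream
would produce. We ask whether a prescribed correlated stream can
nevertheless be present.

\begin{assumption}\label{as:target}
The pgf $a(y)=\sum_ja_jy^j$ satisfies $a_0,a_1>0$ and $a'(1)<1$. The
equation $ra'(r)=a(r)$ has a positive root $r$ inside the disk of
convergence.
\end{assumption}

The root is unique and exceeds one, since $ya'(y)/a(y)$ is increasing.
For Poisson arrivals of rate $\rho$ with unit service times, $r=1/\rho$.
The root also exists whenever $a$ is a polynomial of degree at least
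two.

Fix a law for the active periods, with length $C$, total work $V$ and
$\E[V]<\infty$. Let $R\in[1,\infty]$ be the radius of convergence of
$\E[y^V]$. Let $\mathcal S_\eps$ be the stream with these active periods
and $p=1-\eps$, and mark its functions with the subscript $\eps$. We say
that $\mathcal S_\eps$ \emph{can be hidden in} $a$ if there is an
independent companion stream such that the pair is equivalent to the
memoryless stream with pgf $a$.

\begin{theorem}\label{th:hide}
Under Assumption~\ref{as:target}, the following hold for all
sufficiently small $\eps>0$.
\begin{itemize}
\item[(a)] If $R>r$, then $\mathcal S_\eps$ can be hidden in $a$.
\item[(b)] If $R<r$, then $\mathcal S_\eps$ cannot be hidden in $a$.
\item[(c)] If $R=r$, the stream is simple, and $\E[y^C]$ has a pole at
$R$, then $\mathcal S_\eps$ cannot be hidden in $a$.
\end{itemize}
\end{theorem}

\begin{remark}
For simple streams with phase-type active periods, the condition $R>r$
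is thus necessary and sufficient. We do not settle the case $R=r$ in
general. Part (a) covers all simple streams with bounded active periods.
These have bounded busy cycles, so none of them is equivalent to a
memoryless stream by itself.
\end{remark}

\begin{proof}
(a) We show that $g_\eps=a/\delta_\eps$ satisfies Lemma~\ref{le:real}.
Choose $r<r_1<r_2<R$ with $r_1$ inside the disk of convergence of $a$,
and put $\eta=1-r_1/r_2$. If $|y|\le r_1$ and $|d-1|\le\eta$, then
$|y^Vd^{-C}|\le r_2^V$, because $C\le V$. The map
\[
d\mapsto1-\eps+\eps\,\E[y^Vd^{-C}]
\]
therefore takes values within $\eps(1+\E[r_2^V])$ of $1$. Its derivative
is at most $\eps\E[Vr_2^V]/(1-\eta)$ in modulus. For small $\eps$ it is
a contraction of the disk $|d-1|\le\eta$, uniformly in $y$. Its fixed
point is analytic in $|y|<r_1$ and tends to $1$ uniformly as $\eps\to0$.
On $[0,1]$ it equals $\delta_\eps$, which solves (\ref{eq:single-delta})
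and takes values in $[1-\eps,1]$.

Thus $g_\eps$ is analytic in $|y|<r_1$, has real coefficients, and tends
to $a$ uniformly. Since $(y/a(y))'>0$ on $[0,1]$, the hypotheses of
Lemma~\ref{le:real} hold for small $\eps$. It remains to prove
(\ref{eq:positive}) for all $n$ simultaneously.

Suppose that there are $\eps_j\to0$ and $n_j$ with
$[y^{n_j-1}]g_j^{n_j}<0$, where $g_j=g_{\eps_j}$. For each fixed $n$,
\[
[y^{n-1}]g_j^n\to[y^{n-1}]a^n\ge na_0a_1^{n-1}>0,
\]
so $n_j\to\infty$. The function $ya'(y)/a(y)$ has positive derivative at
$r$. Hence, for large $j$, there are real $y_j\to r$ with
$y_jg_j'(y_j)=g_j(y_j)$. Put
\[
\chi_j(\theta)=e^{-i\theta}\frac{g_j(y_je^{i\theta})}{g_j(y_j)},\qquad
\chi(\theta)=e^{-i\theta}\frac{a(re^{i\theta})}{a(r)} .
\]
Then $\chi_j(0)=1$ and $\chi_j'(0)=0$. Also $\chi_j\to\chi$ uniformly on
$[-\pi,\pi]$, together with all derivatives.

The limit $\chi$ is the characteristic function of a centered variable
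with variance $\sigma^2>0$. Since $a_0,a_1>0$, we have
$|\chi(\theta)|<1$ for $0<|\theta|\le\pi$. Taylor's formula near zero,
and uniform convergence away from zero, give a constant $c_0>0$ such
that
\[
|\chi_j(\theta)|\le e^{-c_0\theta^2}\qquad(|\theta|\le\pi)
\]
for large $j$. Taylor's formula also gives
$\chi_j(x/\sqrt{n_j})^{n_j}\to e^{-\sigma^2x^2/2}$ for every real $x$.
By Cauchy's formula and dominated convergence,
\[
\frac{\sqrt{n_j}\,y_j^{n_j-1}}{g_j(y_j)^{n_j}}\,[y^{n_j-1}]g_j^{n_j}
=\frac{\sqrt{n_j}}{2\pi}\int_{-\pi}^{\pi}
e^{i\theta}\chi_j(\theta)^{n_j}\,d\theta
\longrightarrow\frac1{\sigma\sqrt{2\pi}}>0 .
\]
This is a contradiction. So $g_\eps$ comes from a stream for all small
$\eps$. The two loads add up to $a'(1)<1$, and (\ref{eq:product}) proves
(a).

\medskip

(b) Suppose that $\mathcal S_\eps$ can be hidden along a sequence
$\eps\to0$. Let $f=za(f)$ be the busy cycle pgf of the memoryless
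stream, and put $z_*=r/a(r)$. The function $y/a(y)$ has positive
derivative on $[0,r)$, so Pringsheim's theorem gives $f(z_*)=r$.

By Lemma~\ref{le:branch}, $f=f_\eps(\omega_\eps)$ on $[0,z_*]$ for a pgf
$\omega_\eps$. On $[0,1]$ we have $|f_\eps(w)-w|\le\eps$. Hence
$\omega_\eps\to f$ on $[0,1]$, and therefore coefficientwise. Put
$w_\eps=\omega_\eps(z_*)$. By Fatou's lemma,
\begin{equation}
f_\eps(w_\eps)=r,\qquad\liminf_{\eps\to0}w_\eps\ge f(z_*)=r .
\label{eq:fatou}
\end{equation}
For $w\ge1$ we have $f_\eps(w)\ge w$, so (\ref{eq:single-f}) gives
$f_\eps(w)\ge\eps\E[w^V]$. Thus $w_\eps\le R$, and (\ref{eq:fatou})
forces $R\ge r$.

\medskip

(c) We continue with the same sequence. Let $c(w)=\E[w^C]$ have a pole
of order $b$ at $R=r$. Then $w_\eps<r$, and $w_\eps\to r$ by
(\ref{eq:fatou}). For a simple stream, $\phi_\eps=1-\eps+\eps c$, and at
$y=w\phi_\eps(w)$ we have
\[
\kappa_\eps(y)=\frac{v_\eps(w)}{1+v_\eps(w)},\qquad
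v_\eps(w)=\frac{\eps wc'(w)}{\phi_\eps(w)} .
\]
For fixed $y\in(1,r)$, the corresponding $w$ lies in $(1,y)$, so
$\kappa_\eps(y)\to0$. At $y=r$, we eliminate $\eps$ by means of
$w_\eps\phi_\eps(w_\eps)=r$ and obtain
\[
v_\eps(w_\eps)=
\frac{w_\eps(r-w_\eps)\,c'(w_\eps)}{r\,(c(w_\eps)-1)}\longrightarrow b .
\]
Hence $\kappa_\eps(r)\to b/(b+1)$.

The product formula (\ref{eq:product}) holds on $(0,r)$, and the
function $\kappa$ of the companion is nondecreasing there. Consequently
\[
\kappa_\eps(r)-\kappa_\eps(y)\le1-\frac{ya'(y)}{a(y)},\qquad1<y<r .
\]
Letting $\eps\to0$ and then $y\uparrow r$ gives $b/(b+1)\le0$, a
contradiction.
\end{proof}

\section{Special cases}\label{sec:special}

We finish with two kinds of streams driven by two-state Markov chains.
Both belong to the model of \cite{Taki26}, with unit service times.

\subsection{Simple Markov on--off streams}

Consider a simple stream that stays idle with probability $p\in(0,1)$
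and stays active with probability $s\in[0,1)$. Here $R=1/s$. By
Theorem~\ref{th:hide}, it can be hidden in Poisson arrivals of rate
$\rho$, for all $p$ close enough to one, if and only if $s<\rho$. In
other words, its mean active period $1/(1-s)$ must be shorter than the
mean busy cycle $1/(1-\rho)$.

The imitating streams in Theorems~\ref{th:count} and \ref{th:hide}
cannot in general be of this kind. If all streams are known to be of
this kind, the lower classes can identify them.

\begin{theorem}
Among families of simple two-state Markov streams with all $p_k>0$, the
idle spectrum determines $K$ and the pairs $(p_k,s_k)$ up to order.
\end{theorem}

\begin{proof}
For one stream, (\ref{eq:single-delta}) becomes
$(\delta-p)(\delta-sy)=(1-p)(1-s)y$. Hence
\[
\kappa(y)=\frac12+\frac{sy-p}{2\sqrt{D(y)}},\qquad
D(y)=(p-sy)^2+4(1-p)(1-s)y .
\]
If $p+s=1$, the stream is Bernoulli and $\delta=p+sy$. Otherwise $D/p^2$
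is a nonconstant polynomial that equals $1$ at zero. It is squarefree,
since $D$ is linear for $s=0$ and has discriminant
$16(1-p-s)(1-p)(1-s)$ for $s>0$. Its coefficients determine
$\theta=s/p$ and $(1/p-1)(1/p-\theta)$. Both factors in this product are
positive and decreasing in $p$, so $D/p^2$ determines $(p,s)$.

The square roots of distinct polynomials of this type, together with
$1$, are linearly independent over $\mathbb{C}(y)$. By
(\ref{eq:product}), the idle spectrum determines $\sum_k\kappa_k$, and
hence the multiplicity of each pair with $p+s\ne1$. After these streams
are removed, $\delta$ is the polynomial $\prod(p_k+s_ky)$, whose roots
determine the Bernoulli streams.
\end{proof}

\subsection{Streams with isolated batches}

With batch arrivals, correlation can already cancel between two-state
streams. Let
\[
P(y)=40y-y^2+40y^3+40y^4,\qquad g(y)=\frac{800+P(y)}{919},\qquad
p=\frac{800}{919}.
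\]
Then $g(1)=1$, $g'(1)=318/919<1/2$, and
\[
P^2=1600y^2-80y^3+3201y^4+3120y^5+1520y^6+3200y^7+1600y^8 .
\]
Both $800P+P^2$ and $1600P+P^2$ have nonnegative coefficients. Hence
$g(g-p)/(1-p)$ and $g^2$ are pgfs.

Consider the stream that stays idle with probability $p$ and whose
active period is a single batch with pgf $g(g-p)/(1-p)$. Equation
(\ref{eq:single-delta}) reads $\delta(\delta-p)=g(g-p)$, so $\delta=g$.
Since $g$ has a negative coefficient, this stream is not equivalent to
any memoryless stream. Two independent copies of it form a stable family
with $\delta=g^2$. By Lemma~\ref{le:see}, every lower class has the same
waiting time law behind this pair as behind i.i.d.\ batches with pgf
$g^2$.

\end{document}
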